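\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Convergence rate of Coordinate Ascent Variational Inference\\ for an arbitrary scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate Ascent Variational Inference updates the $K$ factors of a mean-field approximation one at a time. Lavenant and Zanella showed that, for a strongly log-concave target with coordinate-wise condition number $1/\lambda^*$, independent uniform choices of the factor halve the error in $O(K/\lambda^*)$ updates. We ask which property of the order of the updates determines this number. For every order, random or not, we prove that the worst-case rate as $\lambda^*\to0$ is, up to universal constants, $\lambda^*$ times the value of a simple evasion game on the set of factors. Solving the game shows that, in this regime, drawing a fresh random permutation at each sweep requires $\Theta(K^{3/2}/\lambda^*)$ updates, which is $\sqrt K$ times more than independent sampling. A random walk on an expander requires $\Theta(K\log^2K/\lambda^*)$ updates, and no deterministic order improves on the $\Theta(K^3/\lambda^*)$ of the cyclic one.
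\end{abstract}

\noindent\textbf{Keywords.} Mean-field approximation, Block coordinate minimization, Scan order, Random reshuffling, Optimal transport, Lower bounds.

\section{Introduction}

Consider a probability density $\pi\propto e^{-U}$ on $\R^{d_1}\times\dots\times\R^{d_K}$, with $K\ge2$. Its mean-field approximation $q^*$ minimizes, among product distributions $q=q_1\otimes\dots\otimes q_K$, the function
\[
F(q)=\mathrm{KL}(q\|\pi)=\int U\,dq+\sum_{k=1}^KH(q_k)+\log\int e^{-U},\qquad H(q_k)=\int\log q_k\,dq_k .
\]
We write $\bar F=F-F(q^*)$. Coordinate Ascent Variational Inference (CAVI) starts from a product distribution $q^{(0)}$. At step $t\ge1$ it minimizes $F$ over the factor of index $k_t$, that is, it sets
\begin{equation}\label{eq:cavi}
q^{(t)}_{k_t}\propto\exp\big(-U_{k_t}[q^{(t-1)}]\big),\qquad\text{where}\quad U_k[q](x_k)=\int U(x_k,x_{-k})\,q_{-k}(dx_{-k}),
\end{equation}
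and keeps the other factors. We call $(k_t)_{t\ge1}$ the \emph{scan}. It can be any random sequence in $[K]=\{1,\dots,K\}$ whose law does not depend on the target.

\paragraph{Convergence analysis for a general scan}
Under log-concavity, Arnese and Lacker \cite{AL} analyzed the cyclic scan, and Lavenant and Zanella \cite{LZ} obtained a much better rate when the $k_t$ are independent and uniform. Many scans lie between these two, such as random permutations or random walks on the set of factors. This raises a question: \emph{given a scan, what is its worst-case rate, and which of its properties is responsible for it?}

Our answer is a game. An evader keeps a fixed amount of weight spread over the factors. The factor that has just been updated must carry no weight, and at each step the evader pays the square of the largest change made to a weight. Theorem~\ref{thm:main} says that, for ill-conditioned targets, CAVI progresses in the worst case at the speed at which the best evader is forced to pay.

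One half of the proof shows that every run of CAVI is a play of this game. The weights come from the proximal quantities used in \cite{LZ}, which we follow block by block along the run. The other half is a converse: \emph{every} strategy of the evader, however it depends on the past, can be implemented by a log-concave target. The reason is that an exact minimization may move far while gaining almost nothing. The iterates can therefore record the history of the scan at negligible cost, and the target can react to that history.

\paragraph{Related works on the choice of the scan}
Power \cite{P} extends \cite{LZ} to independent non-uniform choices, and \cite{BPY,CCP} study CAVI under other assumptions on the target. For coordinate descent on quadratics, Sun and Ye \cite{SY} proved that the cyclic scan can be $K^2$ times slower than independent sampling, and asked whether such a gap holds for all deterministic variants. Random permutations avoid this slowdown on their example \cite{LW}, and were recently shown to match the order of complexity of independent sampling for coordinate descent \cite{RP}. Upper bounds for Markovian scans appear in \cite{SSXY}. Our lower bound uses convex interpolation, as in performance estimation \cite{THG,KGHN}, and the game is a relative of convex body chasing \cite{FL}. We are not aware of an earlier characterization of the worst-case rate of a general scan, nor of a separation between permutations and independent sampling for CAVI.

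\bigskip\noindent
Section~\ref{sec:main} contains the results, Section~\ref{sec:background} the tools, and Section~\ref{sec:proof} the proof of the main theorem. The game is solved for classical scans in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

We work with the class of targets of \cite{LZ}, on the whole space. Throughout, $|\cdot|$ is the Euclidean norm, $\|x\|_\infty=\max_k|x_k|$, and $c,C$ are positive universal constants that may change from line to line.

\begin{asmp}\label{ass}
The function $U$ is differentiable and there are $L_1,\dots,L_K>0$ such that $x_k\mapsto\nabla_kU(x)$ is $L_k$-Lipschitz for all $k$ and $x_{-k}$, and $x\mapsto U(x)-\frac{\lambda^*}2\sum_kL_k|x_k|^2$ is convex. Here $\lambda^*\in(0,1]$.
\end{asmp}

Given $\lambda^*$ and a scan with law $P$, the worst-case error after $n$ updates is
\[
\sR_n(P)=\sup\frac{\E[\bar F(q^{(n)})]}{\bar F(q^{(0)})}.
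\]
The supremum runs over all dimensions $d_1,\dots,d_K$, all targets satisfying Assumption~\ref{ass}, and all $q^{(0)}$ with $0<\bar F(q^{(0)})<\infty$.

Updating a factor twice in a row has the same effect as updating it once. Accordingly, let $\sW_n$ be the set of words over $[K]$ of length at most $n$ with no two equal consecutive letters, and let $v_t\in\sW_n$ be obtained from $k_1\cdots k_t$ by erasing immediate repetitions. We denote the empty word by $o$. For $v\ne o$, we write $k(v)$ for its last letter and $v^-$ for the word without that letter.

\begin{definition}[The evasion game]
A \emph{strategy} consists of a vector $\rho\in\R_+^K$ with $|\rho|\le1$ and a map $g:\sW_n\to\R_+^K$ such that
\[
\langle\rho,g(v)\rangle\ge1\quad\text{for all }v,\qquad g_{k(v)}(v)=0\quad\text{for all }v\neq o.
\]
Its \emph{cost} is $\sum_{t=1}^n\|g(v_t)-g(v_{t-1})\|_\infty^2$. The \emph{value} $V_n(P)$ is the infimum of the expected cost over all strategies.
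\end{definition}

To define asymptotic rates, let $\mathcal S$ be the set of \emph{restarts} of the scan, that is, of conditional laws of $(k_{t+1},k_{t+2},\dots)$ given a possible value of $(k_1,\dots,k_t)$, for $t\ge0$. By conditioning, $\sup_{\mathcal S}\sR_n$ is submultiplicative in $n$ and $\inf_{\mathcal S}V_n$ is superadditive. Hence the limits
\[
r(\lambda^*)=\lim_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal S}\sR_n(P),\qquad
\gamma=\lim_{n\to\infty}\frac1n\inf_{P\in\mathcal S}V_n(P)
\]
exist, and each equals the supremum of its sequence. Thus $r(\lambda^*)$ is the best exponential rate per update that can be guaranteed for the scan, while $\gamma$ involves neither a target nor $\lambda^*$.

\begin{theorem}\label{thm:main}
For every scan with law $P$, every $n\ge1$ and every $\lambda^*\le c/K^2$:
\begin{enumerate}
\item[(a)] $\displaystyle \sR_n(P)\le1-\frac{\lambda^*V_n(P)}{256\,(1+\lambda^*n^2)}$;
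\item[(b)] $\displaystyle \sR_n(P)\ge\exp\Big(-C\lambda^*\big[V_n(P)+K+K\sqrt{\lambda^*}\,n\big]\Big)$.
\end{enumerate}
Consequently $r(\lambda^*)\le C\lambda^*(\gamma+K\sqrt{\lambda^*})$, and
\begin{equation}\label{eq:char}
\frac{\gamma}{256}\le\liminf_{\lambda^*\to0}\frac{r(\lambda^*)}{\lambda^*}\le\limsup_{\lambda^*\to0}\frac{r(\lambda^*)}{\lambda^*}\le C\gamma .
\end{equation}
\end{theorem}

The value of the game is often easy to find. Below, \emph{random reshuffling} is the concatenation of independent uniform permutations of $[K]$. An \emph{expander walk} is the simple random walk on a regular graph on $[K]$ with bounded degree and absolute spectral gap bounded away from zero. For that scan, constants depend on these two bounds.

\begin{corollary}\label{cor}
The following scans satisfy $r(\lambda^*)\asymp\lambda^*\gamma$ as soon as $\lambda^*\le c(\gamma/K)^2$, with $\gamma$ of the indicated order.
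\begin{center}
\begin{tabular}{l|cccc}
Scan & independent uniform & expander walk & random reshuffling & cyclic\\\hline
$1/\gamma$ & $K$ & $K\log^2K$ & $K^{3/2}$ & $K^3$
\end{tabular}
\end{center}
Moreover $\gamma\le4/K$ for every scan, and $\gamma\le C/K^3$ for every deterministic scan.
\end{corollary}

The first column is the result of \cite{LZ}, and the slowness of the cyclic scan is already visible on the quadratics of \cite{SY}. Our argument also gives an explicit guarantee with no restriction on $\lambda^*$.

\begin{proposition}\label{prop:all}
Suppose that there is a random time $N\in\{1,\dots,n\}$, not necessarily a stopping time, with $\mathbb P(k_N=k)\ge\alpha/K$ for all $k$. Then $V_n(P)\ge\alpha/(Kn)$ and, for all $\lambda^*\in(0,1]$,
\[
\sR_n(P)\le1-\frac{\alpha\lambda^*}{Kn}.
\]
\end{proposition}

With $n=\alpha=1$ this is the factor $1-\lambda^*/K$ of \cite{LZ}. For the cyclic scan it gives $1-\lambda^*/K^2$ per sweep, so the number of sweeps is linear in the condition number, whereas the bound of \cite{AL} is quadratic.

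\begin{remark}[Why reshuffling is slower]
A factor updated early in a sweep is safe until the sweep ends. The evader needs about $\sqrt K$ steps to move all the weight onto such factors, and the rest of the sweep is then nearly free. This contrasts with what is known for coordinate descent \cite{LW,RP}. Our targets are not Gaussian, and they rely on long moves with small gain, which a gradient step of size $1/L_k$ cannot make.
\end{remark}

\begin{remark}[Euclidean block minimization]
Theorem~\ref{thm:main} and Corollary~\ref{cor} also hold for exact block coordinate minimization of functions satisfying Assumption~\ref{ass}. Indeed, (b) is proved in that setting, and (a) transfers to it by Lemma~\ref{lm:cold}.
\end{remark}

\begin{remark}[Scope of the lower bound]
The target in (b) depends on the law of the scan and on $n$, but not on the realization of the scan. Its blocks have very large dimension. Thus (b) constrains guarantees which, like those of \cite{AL,LZ,P}, do not depend on the $d_k$. We do not determine the worst case for blocks of bounded dimension, or for $\lambda^*$ of order one.
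\end{remark}

\section{Background results and notation}\label{sec:background}

We write $\one=(1,\dots,1)\in\R^K$, $e_k$ for the basis vectors of $\R^K$, and $\one_A$ for the indicator vector of $A\subset[K]$. A function is \emph{block-$L$-smooth} if it satisfies the Lipschitz condition of Assumption~\ref{ass} with $L_k=L$ for all $k$. Rescaling the blocks does not affect CAVI, so in upper bounds on $\sR_n$ we take $L_k=1$.

\paragraph{Convexity and smoothness}
Let $D_U(y,x)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle$. Under Assumption~\ref{ass} with $L_k=1$, the map $\nabla U$ is $K$-Lipschitz \cite{N}, and $D_U(y,x)\le\frac12|y-x|^2$ when $x$ and $y$ differ in one block only. Moreover, for all $x,y$ and $k$,
\begin{equation}\label{eq:breg}
D_U(y,x)\ge\frac{\lambda^*}2|y-x|^2,\qquad D_U(y,x)\ge\frac12|\nabla_kU(y)-\nabla_kU(x)|^2 .
\end{equation}
The second inequality is \cite[Lemma 2.2]{KGHN}. It is shown there that imposing it on a finite set of data does not ensure the existence of a block-smooth convex interpolant. The next lemma gives a sufficient condition. The use of the convex envelope of a minimum of quadratics is borrowed from \cite{ALM}.

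\begin{lemma}\label{lm:interp}
Let $(x_v,p_v,h_v)$ be a finite family of points, vectors and numbers, and set $D(u,v)=h_u-h_v-\langle p_v,x_u-x_v\rangle$. Suppose that there are $C_0>0$ and vectors $\sigma_u$ such that, for all $u\ne v$ and some $\theta=\theta(u,v)\in\{0,1\}$,
\begin{equation}\label{eq:interp}
|p_v-p_u-\theta\sigma_u|^2+\theta\|\sigma_u\|_\infty^2\le C_0D(u,v).
\end{equation}
Then there is a convex, block-$2C_0$-smooth function $h$ with $h(x_v)=h_v$ and $\nabla h(x_v)=p_v$ for all $v$.
\end{lemma}

\begin{proof}
With the convention $0/0=0$, let
\[
\underline h_u(x)=h_u+\langle p_u,x-x_u\rangle,\qquad
\overline h_u(x)=\underline h_u(x)+\frac{C_0}2\Big(|x-x_u|^2+\frac{\langle\sigma_u,x-x_u\rangle^2}{\|\sigma_u\|_\infty^2}\Big).
\]
Since $\underline h_u(x)-\underline h_v(x)=D(u,v)-\langle p_v-p_u,x-x_u\rangle$, Young's inequality and \eqref{eq:interp} give $\underline h_v\le\overline h_u$ for all $u,v$. Let $\psi=\min_u\overline h_u$, and let $h(x)$ be the infimum of $\sum_it_i\psi(z_i)$ over all convex combinations $\sum_it_iz_i=x$. Then $h$ is convex and $\underline h_v\le h\le\overline h_v$, which gives the interpolation property.

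For $z$ supported on one block, each $\overline h_u$ satisfies $\overline h_u(x+z)+\overline h_u(x-z)\le2\overline h_u(x)+2C_0|z|^2$. This inequality passes to the minimum $\psi$, and then to $h$ by translating all the $z_i$ by $\pm z$. A finite convex function satisfying it is differentiable and block-$2C_0$-smooth.
\end{proof}

\paragraph{Optimal transport on a factor}
If $F(q)<\infty$, each $q_k$ has finite second moment and finite entropy. Given another such distribution $\nu$, let $T$ be the optimal map from $q_k$ to $\nu$, so that $W_2^2(q_k,\nu)=\int|T-\mathrm{Id}|^2dq_k$. For $t\in[0,1]$ the map $(1-t)\mathrm{Id}+tT$ is optimal from $q_k$ to its image $\nu_t$, and \cite[Proposition 9.3.9]{AGS}
\begin{equation}\label{eq:mccann}
H(\nu_t)\le(1-t)H(q_k)+tH(\nu).
\end{equation}
We also recall from \cite[Proposition 6.3]{AL} that, when $L_k=1$,
\begin{equation}\label{eq:growth}
\frac{\lambda^*}2\sum_kW_2^2(q_k,q_k^*)\le\bar F(q).
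\end{equation}

\paragraph{CAVI at low temperature}
Euclidean examples transfer to CAVI by concentrating the target, which leaves $\lambda^*$ unchanged.

\begin{lemma}\label{lm:cold}
Let $U$ be $\lambda$-strongly convex and block-$L$-smooth, with $0<\lambda\le1\le L$ and $\min U=U(0)=0$. Fix $k_1,\dots,k_n$ and $x^{(0)}$, and let $x^{(t)}$ be obtained from $x^{(t-1)}$ by minimizing $U$ over block $k_t$. Then CAVI for $\pi\propto e^{-\beta U}$, started from $\mathcal N(x^{(0)},\beta^{-1}\mathrm{Id})$, satisfies $\bar F(q^{(t)})/\beta\to U(x^{(t)})$ as $\beta\to\infty$, for each $t\le n$.
\end{lemma}

\begin{proof}
Each factor of each iterate is proportional to $e^{-\beta\Phi}$ for some $\lambda$-strongly convex $\Phi$ with $L$-Lipschitz gradient. Its second moment about its mode is therefore $O(1/\beta)$, and its entropy is $O(\log\beta)$.

We show by induction that $q^{(t)}\to\delta_{x^{(t)}}$ in $W_2$. If this holds at $t-1$, then, with $k=k_t$ and since $\nabla U$ is Lipschitz, $\nabla U_k[q^{(t-1)}](x_k^{(t)})\to\nabla_kU(x^{(t)})=0$. By strong convexity the mode of the new factor tends to $x_k^{(t)}$, as required.

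Finally $\log\int e^{-\beta U}=O(\log\beta)$, so $F(q^{(t)})=\beta\int U\,dq^{(t)}+O(\log\beta)$, while $0\le F(q^*)\le F(\mathcal N(0,\beta^{-1}\mathrm{Id}))=O(\log\beta)$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection{Every run of CAVI is a play of the game}

Take $L_k=1$ and a product distribution $q$ with $F(q)<\infty$. With $\nu$ and $T$ as in Section~\ref{sec:background}, set
\[
J_k(q,\nu)=H(q_k)-H(\nu)-\int\langle\nabla U_k[q],T-\mathrm{Id}\rangle\,dq_k,\qquad
a_k(q)=\Big(\sup_\nu\big\{2J_k(q,\nu)-W_2^2(q_k,\nu)\big\}\Big)^{1/2}.
\]
The number $a_k(q)^2/2$ is the gain promised by a proximal gradient step on factor $k$. Bounding the sum of these gains from below is the core of the arguments of \cite{LZ,RT}, and the first inequality in (ii) below restates it. The additional fact that we need is (i).

\begin{lemma}\label{lm:a}
Let $q'$ be obtained from $q$ by updating factor $j$, and let $\Delta=F(q)-F(q')$. Let $w_k(q)=W_2(q_k,q_k^*)$. Then:
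\begin{enumerate}
\item[(i)] $a_j(q')=0$, \ $\|a(q')-a(q)\|_\infty^2\le2\Delta$ \ and \ $|w(q')-w(q)|^2\le2\Delta/\lambda^*$;
\item[(ii)] $|a(q)|^2\ge2\lambda^*\bar F(q)$ \ and \ $\bar F(q)\le\langle a(q),w(q)\rangle+\frac12|a(q)|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Block smoothness gives $J_k(q,\nu)-\frac12W_2^2(q_k,\nu)\le F(q)-F(\nu\otimes q_{-k})$. Hence $a(q)$ is finite and $a_j(q)^2\le2\Delta$. Also $a_j(q')=0$, because a second update of factor $j$ gains nothing. By \eqref{eq:mccann} we have $J_k(q,\nu_t)\ge tJ_k(q,\nu)$. Testing the supremum with $\nu_t$ then yields
\begin{equation}\label{eq:J}
2J_k(q,\nu)\le\frac{a_k(q)^2}{t}+t\,W_2^2(q_k,\nu),\qquad t\in(0,1].
\end{equation}

Let $X'\sim q'$, and let $X\sim q$ be obtained by applying to $X'_j$ the optimal map from $q_j'$ to $q_j$. Using \eqref{eq:J} at $q'$ with $t\to0$, we get $J_j(q',q_j)\le0$, and so
\[
\Delta=\E[D_U(X,X')]-J_j(q',q_j)\ge\E[D_U(X,X')].
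\]
The first inequality in \eqref{eq:breg} now gives $W_2^2(q_j,q_j')\le2\Delta/\lambda^*$, which implies the bound on $w$. For $k\ne j$, let $\theta$ be the norm of $\nabla U_k[q]-\nabla U_k[q']$ in $L^2(q_k)$. The second inequality in \eqref{eq:breg}, with Jensen's inequality given $X_k=X_k'$, shows that $\theta^2\le2\Delta$. Writing $W=W_2(q_k,\nu)$, we have $J_k(q',\nu)\le J_k(q,\nu)+\theta W$, so for $t\in(0,1)$
\[
2J_k(q',\nu)-W^2\le\frac{a_k(q)^2}t+2\theta W-(1-t)W^2\le\frac{a_k(q)^2}t+\frac{\theta^2}{1-t}.
\]
Optimizing in $t$ gives $a_k(q')\le a_k(q)+\theta$. The same computation applies with $q$ and $q'$ exchanged, which proves (i).

Integrating the first inequality in \eqref{eq:breg} along the optimal maps from the $q_k$ to the $q_k^*$ gives $\bar F(q)\le\sum_k[J_k(q,q_k^*)-\frac{\lambda^*}2w_k^2]$. We obtain (ii) from \eqref{eq:J}, first with $t=\lambda^*$, and then with $t=a_k/(a_k+w_k)$, or $t\to0$ if $a_k=0$.
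\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:all}}]
Let $g_0,\dots,g_n$ be random vectors such that $g_0$ is deterministic and $(g_t)_{k_t}=0$ for $t\ge1$. By Cauchy--Schwarz, $(g_0)_{k_N}^2\le n\sum_t\|g_t-g_{t-1}\|_\infty^2$, and so
\[
\E\sum_{t=1}^n\|g_t-g_{t-1}\|_\infty^2\ge\frac{\alpha|g_0|^2}{Kn}.
\]
For a strategy $|g_0|\ge1$, which bounds $V_n$. For $g_t=a(q^{(t)})$, Lemma~\ref{lm:a} bounds the left side by $2\E[F(q^{(0)})-F(q^{(n)})]$ and gives $|g_0|^2\ge2\lambda^*\bar F(q^{(0)})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
Write $\bar F_0=\bar F(q^{(0)})$ and
\[
s_t=1-\frac{\bar F(q^{(t)})}{\bar F_0},\qquad \tilde a_t=\frac{a(q^{(t)})}{\sqrt{\lambda^*\bar F_0}},\qquad \tilde w=\sqrt{\frac{\lambda^*}{2\bar F_0}}\,w(q^{(0)}),\qquad\rho=\frac12\Big(\tilde w+\frac{\one}{\sqrt K}\Big).
\]
By \eqref{eq:growth}, $|\rho|\le1$. Lemma~\ref{lm:a}(i) gives $|w(q^{(t)})-w(q^{(0)})|^2\le2ns_t\bar F_0/\lambda^*$, and Lemma~\ref{lm:a}(ii) then gives
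\[
1-s_t\le\sqrt2\,\langle\tilde a_t,\tilde w\rangle+\sqrt{2ns_t}\,|\tilde a_t|+\frac{\lambda^*}2|\tilde a_t|^2 .
\]
Let $z=\langle\rho,\tilde a_t\rangle$, so that $\langle\tilde a_t,\tilde w\rangle\le2z$ and $|\tilde a_t|\le2\sqrt Kz$. If $Kns_t\le1/2$, then, using $\lambda^*K\le1$, we find $\frac34\le(2\sqrt2+2)z+2z^2$, and thus $z\ge1/8$. Otherwise $\sqrt{ns_t}\,\langle\rho,\one-e_{k_t}\rangle\ge\sqrt{Kns_t}/4\ge1/8$. In both cases the vectors
\[
g_0=8\tilde a_0,\qquad g_t=8\big(\tilde a_t+\sqrt{ns_t}\,(\one-e_{k_t})\big)
\]
satisfy $\langle\rho,g_t\rangle\ge1$. Since $g_t$ depends only on $v_t$ and vanishes at $k_t$, this is a strategy. By Lemma~\ref{lm:a}(i),
\[
\|g_t-g_{t-1}\|_\infty^2\le128\Big(\frac{2(s_t-s_{t-1})}{\lambda^*}+ns_n\Big).
\]
Summing over $t$ gives $V_n(P)\le256(1/\lambda^*+n^2)\,\E[s_n]$, which is (a).
\end{proof}

\subsection{Every strategy is played by some target}

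\begin{lemma}\label{lm:real}
There is a universal $L\ge1$ with the following property. Let $0<\lambda\le1/(64K^2)$ and let $(\rho^0,g^0)$ be a strategy on $\sW_n$. There are a $\lambda$-strongly convex, block-$L$-smooth function $U$ with $\min U=U(0)=0$ and a point $x^{(0)}\neq0$ such that, for every $k_1,\dots,k_n$, exact block minimization satisfies
\[
\log\frac{U(x^{(0)})}{U(x^{(n)})}\le C\lambda\Big(K+K\sqrt\lambda\,n+\sum_{t=1}^n\|g^0(v_t)-g^0(v_{t-1})\|_\infty^2\Big).
\]
\end{lemma}

We will prescribe a point, a gradient and a value for every word, and then interpolate. Block $k$ consists of a scalar $y_k$, which carries the error, and a vector $\xi_k$, which records the word read at the last update of that block. The run alternates between two modes. In the \emph{hiding} mode $y$ is frozen, the gradient follows the strategy, and the objective decreases only through a small reserve. In the \emph{honest} mode $y$ descends a fixed quadratic, and part of the gain refills the reserve.

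\begin{proof}
Set $\eps=\sqrt\lambda\le1/(8K)$ and $\mu=4\lambda K\le1/32$.

\emph{Step 1: normalization of the strategy.} Let $\rho$ be the unit vector proportional to $\rho^0+\one/\sqrt K$. Then $\rho\ge\rho^0/2$, $\rho_k\ge1/(2\sqrt K)$ and $1-\rho_k^2\ge1/8$. Let $\Pi$ be the orthogonal projection onto $\rho^\perp$, and let $\Sigma=\{g\in\R_+^K:\langle\rho,g\rangle=1\}$. Elements of $\Sigma$ are non-negative and have norm at most $2\sqrt K$, so any two of them satisfy $|g-g'|^2\le8K$ and $\|g-g'\|^2_\infty\le4K$.

Put $g(v)=(2g^0(v)-\vartheta_v\one)_+$, where $\vartheta_v\ge0$ is chosen so that $g(v)\in\Sigma$. By monotonicity $|\vartheta_v-\vartheta_u|\le2\|g^0(v)-g^0(u)\|_\infty$. Hence, for $v\ne o$, we have $g_{k(v)}(v)=0$ and
\begin{equation}\label{eq:delta}
\delta_v:=\|g(v)-g(v^-)\|_\infty\le4\|g^0(v)-g^0(v^-)\|_\infty .
\end{equation}
We will use the strategy with a delay of one step. With $k=k(v)$, let
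\[
\hat g(v)=g(v^-)-\frac{g_k(v^-)}{1-\rho_k^2}\,\Pi e_k .
\]
Then $\hat g(v)\in\Sigma$ and $\hat g_k(v)=0$. Since $g_k(v^-)\le\delta_v$,
\begin{equation}\label{eq:delay}
|\hat g(v)-g(v^-)|\le3\delta_v,\qquad\|g(v)-\hat g(v)\|_\infty\le4\delta_v .
\end{equation}

\emph{Step 2: a slow quadratic.} For $y\in\R^K$, let $Q(y)=\frac12|\Pi y|^2+\frac\lambda2|y|^2$ and $s=\langle\rho,y\rangle$, so that $\partial_kQ(y)=(1+\lambda)y_k-s\rho_k$. Let $\mathcal Y$ be the set of $y$ with positive coordinates and $\nabla Q(y)\ge0$. It contains $\rho$. Minimizing $Q$ over one coordinate lowers that coordinate, keeps it positive and raises the other partial derivatives, so it preserves $\mathcal Y$.

For $y\in\mathcal Y$ we have $\nabla Q(y)/(\lambda s)\in\Sigma$, and therefore $0\le\partial_kQ(y)\le\lambda s/\rho_k\le\mu s\rho_k$. Thus the ratios $y_k/\rho_k$ are within a factor $1+\mu$ of each other. Both $s$ and $2Q(y)/(\lambda s)=\langle\nabla Q(y)/(\lambda s),y\rangle$ are weighted averages of these ratios. It follows that $2Q(y)/\lambda$ is within a factor $(1+\mu)^2$ of each $(y_k/\rho_k)^2$, and so
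\begin{equation}\label{eq:share}
|\log Q(y)-\log Q(y')|\le4\mu\qquad\text{if }y,y'\in\mathcal Y\text{ and }y_k=y_k'\text{ for some }k.
\end{equation}

\emph{Step 3: modes and reserve.} We attach to each word $v$ a mode, a point $y_v\in\mathcal Y$ and a number $b_v$, and we write $Q_v=Q(y_v)$. The empty word is honest, with $y_o=\rho$ and $b_o=0$. Let $v\ne o$ and $u=v^-$. The word $v$ is hiding if $b_u\ge0$, or if $u$ is hiding and $b_u\ge-1$. In that case $y_v=y_u$. Otherwise $v$ is honest, and $y_v$ is obtained from $y_u$ by minimizing $Q$ over coordinate $k(v)$. Define the fee
\[
f_v=\eps+\begin{cases}0&\text{if $u$ and $v$ are honest},\\ (\delta_u^2+\delta_v^2)/(64K)&\text{if $u$ and $v$ are hiding},\\ 1/8&\text{if the mode changes},\end{cases}
\]
which is at most $1/4$, and set
\[
b_v=b_u+\frac1{16\mu}\log\frac{Q_u}{Q_v}-f_v .
\]
The reserve of any word is $m_v=\mu Q_ve^{b_v}$. By \eqref{eq:share} and induction, $b_v\le1/4$ for all $v$. Also $b_v\ge-5/4$ when $v$ is hiding. We record three consequences.

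First, let $\tau_k(v)$ be the longest prefix of $v$ ending with $k$, or $o$ if there is none. The points $y_v$ and $y_{\tau_k(v)}$ have the same $k$-th coordinate, so $b_v\le b_{\tau_k(v)}+1/4$ by \eqref{eq:share}. As $Q_v\le Q_{\tau_k(v)}$,
\begin{equation}\label{eq:old}
m_v\le2m_{\tau_k(v)}\qquad\text{for all }k.
\end{equation}

Second, let $u=v^-$ and $t=\log(Q_u/Q_v)\in[0,4\mu]$. If $t>0$, then $v$ is honest and $b_u<0$. So in all cases
\[
m_ve^{f_v}-m_u\le\mu Q_ve^{b_u}\big(e^{t/(16\mu)}-1\big)\le\frac{Q_vt}8\le\frac{Q_u-Q_v}8 .
\]
Since $\lambda\le1-\rho_k^2$ for all $k$, we also have $Q_u-Q_v\le|\Pi(y_u-y_v)|^2$. Together with $m_u/m_v=e^{t-t/(16\mu)+f_v}$, this gives
\begin{equation}\label{eq:step}
m_u-m_v\ge f_vm_v-\tfrac18|\Pi(y_u-y_v)|^2,\qquad m_u\le2m_v .
\end{equation}

Third, we add up the fees of the non-empty prefixes $u$ of a word $v$. Apart from the charges $1/8$ for changing mode, they total at most $B=\eps n+\sum_u\delta_u^2/(32K)$. During a maximal run of hiding words that is followed by an honest word, $b$ falls by more than $1$. Such a run therefore contributes at least $7/8$ to $B$, while it causes two changes of mode. So the charges for changing mode total at most $B+1/8$, and
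\begin{equation}\label{eq:total}
\log\frac{Q_o}{Q_v}=16\mu\Big(b_v+\sum_uf_u\Big)\le16\mu\Big(\frac38+2B\Big)\le C\lambda\Big(K+K\eps n+\sum_u\delta_u^2\Big).
\end{equation}

\emph{Step 4: the data.} Let $\ell_v=\lambda\langle\rho,y_v\rangle$. Set $\eta_v=\ell_v\hat g(v)-\nabla Q(y_v)$ if $v$ is hiding, and $\eta_v=0$ otherwise. Note that $\eta_v\perp\rho$. For hiding $v$ we have $\ell_v^2\le2\lambda Q_v$ and $\mu Q_v\le4m_v$, and $\eta_v/\ell_v$ is a difference of two elements of $\Sigma$. Hence
\begin{equation}\label{eq:eta}
\ell_v^2\le2m_v/K\quad\text{for hiding }v,\qquad|\eta_v|^2\le16m_v\quad\text{for all }v.
\end{equation}
Each block is a copy of $\R\times\R^{\sW_n}$. Let $(\omega_\tau)$ be the canonical basis of $\R^{\sW_n}$, and define
\[
\xi_{v,k}=\frac12\sqrt{\frac{m_{\tau_k(v)}}\eps}\;\omega_{\tau_k(v)},\qquad
\zeta_{v,k}=\begin{cases}0&\text{if $v\neq o$ and }k=k(v),\\160\,\eps\,\xi_{v,k}&\text{otherwise.}\end{cases}
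\]
The data to be interpolated are
\[
x_v=(y_v,\xi_v),\qquad p_v=(\Pi y_v+\eta_v,\ \zeta_v-\lambda\xi_v),\qquad h_v=\tfrac12|\Pi y_v|^2+m_v+\tfrac\lambda2|\xi_v|^2 .
\]
We add one more index $\star$, for which $x_\star$, $p_\star$, $h_\star$, $m_\star$ and $\eta_\star$ are zero and $\tau_k(\star)=\star$. We read $\{k(v)\}$ as the empty set when $v\in\{o,\star\}$.

\emph{Step 5: the interpolation condition.} Let $\sigma_u=(\ell_u(g(u)-\hat g(u)),0)$ if $u$ is hiding, and $\sigma_u=0$ otherwise. Fix $u\ne v$ and put
\[
z=\Pi(y_u-y_v),\qquad I=\{k:\tau_k(u)\ne\tau_k(v)\},\qquad M=\sum_{k\in I}m_{\tau_k(u)},\qquad M'=\sum_{k\in I\setminus\{k(v)\}}m_{\tau_k(v)} .
\]
For $k\notin I$ we have $\xi_{u,k}=\xi_{v,k}$. For $k\in I$ these two vectors are orthogonal, and their contribution to $D(u,v)$ is $\frac\eps8m_{\tau_k(u)}-\frac{3\eps}8m_{\tau_k(v)}$, plus $40\,m_{\tau_k(v)}$ if $k\notin\{k(v)\}$. Since $\tau_{k(v)}(v)=v$,
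\begin{equation}\label{eq:D}
D(u,v)\ge\tfrac12|z|^2-\langle\eta_v,z\rangle+m_u-m_v+\tfrac\eps8M-\tfrac{3\eps}8m_v+39M' .
\end{equation}
The $y$-part of $p_v-p_u$ is $-z+\eta_v-\eta_u$. Its $\xi$-part is supported on the blocks in $I\cup\{k(u)\}\cup\{k(v)\}$, and $|\zeta_{v,k}-\lambda\xi_{v,k}|^2\le C\eps\,m_{\tau_k(v)}$. So the squared norm of the $\xi$-part is at most
\begin{equation}\label{eq:xi}
C\eps\,(M+M'+m_u+m_v).
\end{equation}

\emph{Case 1: $u$ is not $v^-$.} We claim that $I\setminus\{k(v)\}$ is not empty. This is clear if $u=\star$ or $v\in\{o,\star\}$. Otherwise, suppose that $\tau_k(u)=\tau_k(v)$ for all $k\ne k(v)$. The longest of these words is $v^-$, so $u$ consists of $v^-$ followed by copies of the letter $k(v)$. Then $u\in\{v^-,v\}$, a contradiction. By the claim and \eqref{eq:old}, $M'\ge m_v/2$. Using $\langle\eta_v,z\rangle\le\frac14|z|^2+16m_v$ in \eqref{eq:D}, we get
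\[
D(u,v)\ge\tfrac14|z|^2+m_u+m_v+\tfrac\eps8M+M' .
\]
By \eqref{eq:eta} and \eqref{eq:xi}, condition \eqref{eq:interp} holds with $\theta=0$ and a universal $C_0$.

\emph{Case 2: $u=v^-$.} Now $M'=0$, and either $\eta_v=0$ or $z=0$. From \eqref{eq:D}, \eqref{eq:step} and $f_v\ge\eps$,
\[
D(u,v)\ge\tfrac38|z|^2+\tfrac58f_vm_v+\tfrac\eps8M .
\]
Since $m_u\le2m_v$, this controls both $|z|^2$ and \eqref{eq:xi}. It remains to treat $\eta_v-\eta_u$. If both words are honest, it vanishes. If the mode changes, then $f_v\ge1/8$, and $|\eta_v-\eta_u|^2\le Cf_vm_v$ by \eqref{eq:eta}. In these two situations we take $\theta=0$. If both words are hiding, then $y_u=y_v$ and
\[
\eta_v-\eta_u=\ell_u\big(g(u)-\hat g(u)\big)+\ell_v\big(\hat g(v)-g(u)\big).
\]
The first term is the $y$-part of $\sigma_u$, and by \eqref{eq:delay} and \eqref{eq:eta},
\[
\|\sigma_u\|_\infty^2+\ell_v^2|\hat g(v)-g(u)|^2\le\frac{2m_v}K(16\delta_u^2+9\delta_v^2)\le Cf_vm_v .
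\]
So \eqref{eq:interp} holds with $\theta=1$ and a universal $C_0$.

\emph{Step 6: conclusion.} Let $h$ be given by Lemma~\ref{lm:interp}, and set $U=h+\frac\lambda2|\cdot|^2$ and $L=2C_0+1$. The data at $\star$ give $\min U=U(0)=0$. For a word $v\ne o$, the points $x_v$ and $x_{v^-}$ differ only in block $k(v)$, and $\nabla U(x_v)=(\nabla Q(y_v)+\eta_v,\zeta_v)$ vanishes on that block. Exact block minimization from $x^{(0)}=x_o$ therefore visits $x^{(t)}=x_{v_t}$. Finally $U(x_v)\ge Q_v$, while $U(x_o)=Q_o+m_o(1+K\eps/4)\le e^{2\mu}Q_o$. The lemma follows from \eqref{eq:total} and \eqref{eq:delta}.
\end{proof}

\begin{proof}[\textbf{End of the proof of Theorem~\ref{thm:main}}]
Fix a strategy and apply Lemma~\ref{lm:real} with $\lambda=L\lambda^*$, which is allowed if $c\le1/(64L)$. For every $\beta>0$, the function $\beta U$ satisfies Assumption~\ref{ass} with constant $\lambda^*$. There are finitely many sequences $k_1,\dots,k_n$, so Lemma~\ref{lm:cold} gives $\sR_n(P)\ge\E[U(x^{(n)})]/U(x^{(0)})$. Jensen's inequality and optimization over strategies give (b).

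Applying (b) to all restarts and letting $n\to\infty$ gives the upper bound on $r(\lambda^*)$. Applying (a) to all restarts gives, for every $n$,
\begin{equation}\label{eq:rlow}
r(\lambda^*)\ge\frac{\lambda^*}{256\,(1+\lambda^*n^2)}\cdot\frac1n\inf_{P\in\mathcal S}V_n(P).
\end{equation}
Letting $\lambda^*\to0$ and then $n\to\infty$ completes the proof of \eqref{eq:char}.
\end{proof}

\appendix
\section{Solving the game for classical scans}\label{app}

We prove Corollary~\ref{cor}. For each scan in the table, with $\gamma_0$ the announced order of $\gamma$, we show that $\inf_{\mathcal S}V_n\ge c\gamma_0n$ for some $n\le CK$, and that $V_n(P)\le C(1+\gamma_0n)$ for all $n$. This gives $\gamma\asymp\gamma_0$. The claim on $r(\lambda^*)$ then follows from Theorem~\ref{thm:main} and \eqref{eq:rlow}.

All our strategies use $\rho=\one/\sqrt K$. It is enough to give, on the words of positive probability, weights $w(v)\in\R_+^K$ that vanish at $k(v)$ and have sum at least $\kappa K$. Then $g=w/(\kappa\sqrt K)$ is a strategy, whose cost is that of $w$ divided by $\kappa^2K$. The choice $w(o)=\one$, $w(v)=\one-e_{k(v)}$ shows that $V_n(P)\le4n/K$ for every scan. In particular, we may assume that $K$ is large when constructing the other strategies.

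\paragraph{Independent uniform scan}
Proposition~\ref{prop:all} with $n=\alpha=1$ gives the matching bound $V_1\ge1/K$.

\paragraph{Deterministic scans}
Erase immediate repetitions from the scan. Let $\mathrm{dist}_k(t)$ be the distance from position $t$ to the nearest occurrence of the letter $k$, past or future, and take $w_k=\min\{1,4\,\mathrm{dist}_k(t)/K\}$ at position $t$. At most $K/2+1$ weights are smaller than $1$, and each step costs at most $16/K^2$. Hence $V_n\le Cn/K^3$. For the cyclic scan, Proposition~\ref{prop:all} with $N$ uniform on $\{1,\dots,K\}$ gives $V_K\ge1/K^2$ for every restart.

\paragraph{Expander walks}
From any vertex, after $n=O(\log K)$ steps every vertex has probability at least $1/(2K)$. Proposition~\ref{prop:all} then gives $V_n/n\ge c/(K\log^2K)$. Conversely, balls of radius $R=c\log K$ contain at most $K/2$ vertices. The weights $w(o)=\one$ and $w_k(v)=\min\{1,\mathrm{dist}(k,k(v))/R\}$ cost at most $1/R^2$ at each step after the first.

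\paragraph{Random reshuffling: the evader must pay}
For every restart, the first $2K$ steps contain a complete sweep. Fix a strategy and count time from the beginning of that sweep. Let $g_t$ be the vector played at time $t$, and $S_t$ the set of the first $t$ letters of the sweep. Let $j=\lfloor\sqrt K\rfloor$, and let $Z$ be the cost of the first $j$ steps.

Fix $0\le t<j$ and put $G_t=\sum_{k\notin S_t}(g_t)_k^2$. The next letter is uniform outside $S_t$, and its weight must drop to zero, so $\E\|g_{t+1}-g_t\|_\infty^2\ge\E[G_t]/K$. Each coordinate in $S_t$ has been zero at some time in $\{1,\dots,t\}$, so it is at most $\sqrt{jZ}$. Moreover $\E\sum_{k\in S_j}\rho_k\le j/\sqrt K\le1$, so $\sum_{k\in S_j}\rho_k\le2$ with probability at least $1/2$. On this event
\[
1\le\langle\rho,g_t\rangle^2\le\big(2\sqrt{jZ}+\sqrt{G_t}\big)^2\le8jZ+2G_t .
\]
Taking expectations and averaging over $t$ gives $\frac12\le(8j+2K/j)\,\E[Z]$. Hence $V_{2K}\ge1/(24\sqrt K)$.

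\paragraph{Random reshuffling: a matching strategy}
Let $j=\lceil\sqrt K\rceil$ and $m=\lfloor K/4\rfloor>2j$. The evader sees only the words $v_t$, and so has to detect the beginning of a sweep. It is normally \emph{at rest} on a set $A$, initially $[K]$, where it plays $w=\one_{A\setminus\{k(v)\}}$. When it is at rest and the new letter also occurs among the $m$ preceding letters, it starts a \emph{program} of $2m$ steps, whose first letter is that new letter. Call the letters of the program $l_1,\dots,l_{2m}$. After $l_i$ the evader plays
\[
w=\mathbb I\{i\le2j\}\,(\one-e_{l_i})+\alpha_i\one_{\{l_1,\dots,l_j\}}+\beta_i\one_{\{l_1,\dots,l_m\}} .
\]
Here $\alpha$ is the piecewise linear function through $(0,0)$, $(j,0)$, $(2j,j)$, $(m,j)$, $(2m,0)$, and $\beta$ is the one through $(0,0)$, $(m,0)$, $(2m,1)$. After the program the evader rests on $A=\{l_1,\dots,l_m\}$.

Two occurrences of a letter belong to different sweeps. A program can therefore start only within the first $m+1$ steps of a sweep, and it ends in the same sweep. Its letters are distinct, so $w$ depends only on the past and vanishes at the current letter. The sum of the weights is always at least $m$.

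A program costs at most $4(2j+1)+m(j/m)^2=O(\sqrt K)$. The remainder of its sweep avoids $A$, starts no new program, and costs nothing. Any other step at rest costs at most $1$. In every sweep but the first, a program has started once one of the first $\lfloor m/2\rfloor$ letters is among the $\lfloor m/2\rfloor$ letters preceding the last letter of the previous sweep. At each of these steps, given that this has not yet happened, it happens with probability at least $1/10$. The expected number of costly steps at rest in such a sweep is thus at most $10+K(9/10)^{\lfloor m/2\rfloor}=O(1)$.

The expected cost of $w$ is therefore at most $K$ in the first sweep and $O(\sqrt K)$ in each later one. This gives $V_n(P)\le C(1+nK^{-3/2})$ and completes the proof of Corollary~\ref{cor}. \qed

\end{document}
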